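# The Collapse of Estimated Elasticities in Bivariate Concave Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimation of a smooth, increasing, strongly concave function of two variables, such as a three-input unit cost function, from $n$ observations with random regressors and bounded, nondegenerate errors. We show that every concave estimator with the prescribed range, whose residual sum of squares is within $o_P(n^{1/3})$ of the minimum, has second derivatives that converge in measure to zero. Its elasticities of substitution therefore tend to those of a Leontief technology, whatever functional form is used. The tolerance $n^{1/3}$ is sharp. We apply this to the Bernstein sieve estimator with degree $m_n\to\infty$ and third-derivative bound $A_n\to\infty$, possibly infinite. Its elasticities are consistent in measure if and only if $\min(m_n,A_n)/n^{1/6}\to0$, and they tend to zero if this ratio diverges.

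**Keywords and Phrases:** concave regression, elasticities of substitution, Bernstein polynomials, sieve estimator, overfitting.

**JEL Classification:** C13, C14, C51.

## 1 Introduction

Economic theory says that a cost function is concave. Applied work usually asks for its elasticities of substitution, which depend on second derivatives. A long-standing aim has been to estimate these elasticities while assuming little beyond what the theory provides.

Finite parameter forms do not achieve this, and imposing concavity on them can remove what flexibility they have [Diewert and Wales (1987)]. Gallant (1981) and El Badawi, Gallant and Souza (1983) let the number of parameters grow and obtain consistent elasticities under a bound on higher derivatives.

Chak, Madras and Smith (2001), hereafter CMS, use concave bivariate Bernstein polynomials. They prove that shape restrictions alone give consistent estimates of the function and its gradient, however fast the degree grows. For second derivatives they need a known bound on third derivatives, and they report that the fitted second derivatives oscillate without it. Their work leaves open whether such a bound is necessary, and what the elasticities converge to in its absence.

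A parallel literature, beginning with Hildreth (1954), minimizes the sum of squares over all concave functions. Seijo and Sen (2011) prove consistency of the fit and its gradient. Risk bounds are given by Han and Wellner (2016), Kur, Gao, Guntuboyina and Sen (2024), and arXiv:2612.45956. The closest result on curvature is univariate: the local limit of the estimator, constructed by Groeneboom, Jongbloed and Wellner (2001), changes slope only on a null set. That analysis integrates the residuals twice along the line, and we know of no bivariate counterpart.

This paper answers both questions in the bivariate setting of CMS. A concave function that fits nearly as well as possible must have almost no curvature at almost all prices. For the Bernstein sieve this collapse sets in once the degree and the derivative bound are both of larger order than $n^{1/6}$, and that order is the exact boundary of consistency.

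The collapse does not follow from the familiar fact that one least squares solution is piecewise linear. Piecewise linear functions approximate every concave function, so that fact places no restriction on nearby smooth fits. We show that curvature on a set of positive area forces the graph to contain, at every small scale, a long row of nearly identical caps. The noise cannot be unfavourable on all of them, even when the function is chosen after seeing the data, and cutting off a favourable cap improves the fit.

Using many adjacent increments to defeat a union bound is an idea from the proof of nowhere differentiability of Brownian motion by Dvoretzky, Erdős and Kakutani (1961). Our conclusion is a statistical analogue of the theorem of Zamfirescu (1980) that Baire-typical convex surfaces have zero curvature almost everywhere.

Section 2 describes the model and Section 3 states the main results. Section 4 considers share equations, and Section 5 concludes. Proofs are in the Appendix.

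## 2 The Model and The Estimator

Let $\Omega=[0,1]^2$. The model is

$$Y_i=h(X_i)+\epsilon_i,\qquad E[\epsilon_i\mid X_i]=0,$$

where the $(X_i,Y_i)$ are i.i.d. on $\Omega\times[0,\bar d]$. The following conditions hold throughout.

**Assumption 1:** *The density $\pi(x)$ of $X_i$ and the variance $\sigma^2(x)=E[\epsilon_i^2\mid X_i=x]$ are continuous and positive on $\Omega$. The function $h$ is in $C^3(\Omega)$. Everywhere on $\Omega$, it satisfies $0<h<\bar d$, has positive first partial derivatives, and has a negative definite Hessian $D^2h$.*

The regressors may be read as relative prices, so that $C(w)=w_3h(w_1/w_3,w_2/w_3)$ is a unit cost function. Its Allen–Uzawa elasticities of substitution are $CC_{ij}/(C_iC_j)$.

Let $\Psi$ be the set of continuous concave functions from $\Omega$ into $[0,\bar d]$. By Alexandrov's theorem, each $f\in\Psi$ has a Hessian almost everywhere. Write

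$$R_n(f)=\sum_{i=1}^n\{Y_i-f(X_i)\}^2 .$$

The sieve $\mathcal S(m,A)$ consists of the Bernstein polynomials

$$\sum_{j=0}^m\sum_{k=0}^m c_{jk}\binom mj\binom mk x_1^j(1-x_1)^{m-j}x_2^k(1-x_2)^{m-k}$$

that belong to $\Psi$, are non-decreasing, and have all third partial derivatives bounded in absolute value by $A\in(0,\infty]$. This is the CMS sieve with equal degrees, closed up so that minimizers exist. As in their definition, concavity is required of the polynomial itself. The estimator $\hat h_n$ is any measurable minimizer of $R_n$ over $\mathcal S(m_n,A_n)$.

Random functions $H_n$ converge to $H$ *in measure* if, for every $\delta>0$, the area of $\{x\in\Omega:|H_n(x)-H(x)|>\delta\}$ tends to zero in probability. This is the same as convergence in probability at an independently drawn price vector. For matrices, $|\cdot|$ is the operator norm.

## 3 Consistency and Collapse of the Second Derivatives

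Our first result makes no reference to a functional form.

**Theorem 1:** *Under Assumption 1, let $\tilde h_n\in\Psi$ be any estimators satisfying*

$$R_n(\tilde h_n)\le\inf_{f\in\Psi}R_n(f)+o_P(n^{1/3}).$$

*Then $D^2\tilde h_n\to0$ in measure. The term $o_P(n^{1/3})$ cannot be replaced by $O_P(n^{1/3})$, since the true function satisfies that weaker condition.*

*Proof:* See the Appendix.

The theorem covers concave polynomials, splines and neural networks alike, provided they fit to the stated accuracy. For the Bernstein sieve we can say exactly how much restraint is needed.

**Theorem 2:** *Under Assumption 1, let $m_n\to\infty$ and $A_n\to\infty$ be nonrandom, where $A_n=\infty$ is allowed. Put $r_n=\min(m_n,A_n)/n^{1/6}$.*

*(a) If $r_n\to0$, then $\int_{\Omega'}|D^2\hat h_n-D^2h|^2\to0$ in probability for every compact $\Omega'\subset(0,1)^2$.*

*(b) If $r_n\not\to0$, then $D^2\hat h_n$ does not converge to $D^2h$ in measure.*

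*(c) If $r_n\to\infty$, then $D^2\hat h_n\to0$ in measure.*

*Proof:* See the Appendix.

**Remark:** In both theorems the estimator is consistent in $L_2$. By concavity, it and its gradient are then consistent uniformly on interior compact sets. All three true factor demands are positive, since $h(x)-x\cdot\nabla h(x)\ge h(0)>0$. Each $C_{ij}$ is linear in $D^2h$, and the $C_{ij}$ determine $D^2h$. Hence the elasticities of $\hat h_n$ are consistent in measure if and only if $r_n\to0$. Under Theorem 1 or Theorem 2(c), all estimated elasticities tend to zero in measure.

**Remark:** Integration by parts shows that smooth, compactly supported averages of the estimated Hessian remain consistent. The curvature therefore concentrates on a set of vanishing area.

**Remark:** The third-derivative bound of CMS need not be known. Any $A_n\to\infty$ with $A_n=o(n^{1/6})$ gives consistency in measure for every $m_n\to\infty$. With no such bound, the number of coefficients must be $o(n^{1/3})$.

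## 4 Share Equations

CMS find in simulations that factor demand equations greatly improve the estimated elasticities. Suppose that the i.i.d. observations also include $Q_i=\nabla h(X_i)+\epsilon_i'$, where, given $X_i$, the error $\epsilon_i'$ has mean zero and bounded variance. Let $\check h_n$ minimize

$$R_n(f)+\sum_{i=1}^n|Q_i-\nabla f(X_i)|^2$$

over $\mathcal S(m_n,\infty)$. The next result follows from standard series arguments. The value of derivative data is studied in general by Hall and Yatchew (2007).

**Theorem 3:** *Under Assumption 1, if $m_n\to\infty$ and $m_n^4\log n/n\to0$, then $D^2\check h_n\to D^2h$ in measure.*

*Proof:* See the Appendix.

Take, for example, $m_n=\lceil n^{1/5}\rceil$ and no derivative bound. The same sieve then recovers the true elasticities when the demand equations are included, and gives limiting elasticities of zero when they are omitted.

## 5 Conclusion

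In the bivariate model, concavity protects estimates of costs and factor demands against overparameterization, but it does not protect elasticities. An estimator with consistent elasticities must give up an amount of order at least $n^{1/3}$ in the sum of squares.

Our proof uses the plane in two places: the one-dimensional density theorem in Lemma 1, and the continuity of white noise over convex sets in Lemma 2. We make no claim for more regressors. The behaviour of the system estimator at higher degrees, and the limit law when $r_n$ tends to a positive constant, also remain open.

## Appendix

Constants $c,C>0$ may change from line to line. The symbol $\|\cdot\|$ denotes the Lebesgue $L_2$ norm, and $\mathbb B(z,r)$ is an open disc. Lemmas 1 and 2 are stated for convex functions.

A *cap* of a convex function $F$ is a function $(a-F)_+$ with $a$ affine. Let $Q=(-3,3)\times(-2,2)$, and let $\mathcal Q$ be the set of quasi-concave functions $\mathbb R^2\to[0,3]$ that vanish outside $Q$. Let $\mathcal Q_0\subset\mathcal Q$ consist of those that vanish outside $[-\frac52,\frac52]\times[-\frac32,\frac32]$ and have $L_2$ norm at least $\frac14$.

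A *$K$-chain* is a family of invertible affine maps $\Lambda_{jk}=\Lambda_j\Sigma^k$, for $j\ge1$ and $1\le k\le K$, such that:

- $\Sigma(u,v)=(u+12(1+\beta v),\,v)$ for some $|\beta|\le\frac14$;
- the parallelograms $\Lambda_{jk}Q$ are pairwise disjoint;
- the coefficients of $\Lambda_j^{-1}\Lambda_{j+1}$ and of its inverse are at most $(21K)^3$ in absolute value.

**Lemma 1:** *Let $F$ be convex on $\mathbb R^2$ with $F(z)/|z|\to\infty$ as $|z|\to\infty$, and suppose that $D^2F\ne0$ on a set $E$ of positive area. Then some point of $E$ has the following property, where $Z$ is the set on which $F$ equals its tangent plane at that point.*

*For every $K$ and $\eta>0$, there are a $K$-chain with $|\det\Lambda_j|\le\eta$, numbers $0<\tau_j\le\eta$, and functions $\psi_{jk}\in\mathcal Q_0$ with $\|\psi_{jk}-\psi_{j1}\|_1\le\eta$, such that each $\tau_j^2\psi_{jk}\circ\Lambda_{jk}^{-1}$ is a cap of $F$ supported within distance $\eta$ of $Z$.*

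*Proof:* The conclusion is unaffected by a fixed affine change of coordinates. Denoting the coordinates by $(x,y)$ and shrinking $E$, we may assume that $F_{xx}>0$ on $E$.

*Step 1: choice of the point.* Define

$$G(p,y)=\min_x\{F(x,y)-px\}.$$

This function is continuous, concave in $p$, and convex and superlinear in $y$. For almost every $(p,y)$,

$$G(p+s,y)=G(p,y)-s\,\xi(p,y)-\tfrac12s^2w(p,y)+o(s^2),\tag{A.1}$$

where $\xi(p,y)$ is the unique minimizer.

By the theorems of Egorov and Lusin, almost all of the plane is a countable union of compact sets on each of which (A.1) is uniform and $w$ is continuous. By Fubini's theorem and the density theorem, almost every $(p,y_0)$ therefore satisfies:

(i) (A.1) holds at $(p,y)$ for almost every $y$.

(ii) $y_0$ belongs to, and is a density point of, a set $J\subset\mathbb R$ on which (A.1) is uniform and $w(p,\cdot)$ is continuous.

A subset of the line has only countably many isolated points. Excluding countably many $p$, we also have:

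(iii) If $G(p,\cdot)$ is affine on an interval with rational endpoints, then so is $G(p',\cdot)$ for values $p'\ne p$ arbitrarily close to $p$.

A monotone function has derivative zero almost everywhere on the preimage of a null set. Applying this to $F_x(\cdot,y)$, we can choose $(x_0,y_0)\in E$ so that (i)–(iii) hold with $p=F_x(x_0,y_0)$. From now on we suppress $p$ in $\xi$ and $w$, and write $g=G(p,\cdot)$. We have $\xi(y_0)=x_0$ and $w(y_0)=1/F_{xx}(x_0,y_0)>0$.

*Case A: $g$ is not affine on any neighbourhood of $y_0$.* Put $\bar y=y_0$ and $\beta=0$, and rescale $x$ so that $w(\bar y)=1$.

*Case B: $y_0$ is interior to a maximal interval $[y_1,y_2]$ on which $g$ is affine.* Take second divided differences in $y$ in (A.1) and use (iii). This shows that $\xi$ and $w$ agree with affine functions at the points of $(y_1,y_2)$ where (A.1) holds. We use the same letters for these affine functions. The segment $\{(\xi(y),y):y_1\le y\le y_2\}$ lies in $Z$.

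Since $w(y_0)>0$, we may assume after a reflection that $w(y_2)>0$. Put $\bar y=y_2-\ell_0$ with $\ell_0>0$ small, and rescale $x$. We can thus arrange that $\bar y-3\ell_0>y_1$ and $w(\bar y+\ell_0v)=1+\beta v$ with $|\beta|\le\frac14$.

In both cases write $\omega(v)=1+\beta v$.

*Step 2: normalization.* For $\tau>0$, define $\ell=\ell(\tau)>0$ by

$$g(\bar y+\ell)+g(\bar y-\ell)-2g(\bar y)=2\tau^2 .$$

The left side is convex and non-decreasing in $\ell\ge0$ and vanishes at zero. Hence

$$(\tau'/\tau)^2\le\ell(\tau')/\ell(\tau)\le1\qquad\text{for }\tau'<\tau.\tag{A.2}$$

As $\tau\to0$, we have $\ell\to0$ in Case A and $\ell\to\ell_0$ in Case B.

Put $y=\bar y+\ell v$. Let $l$ be the affine function agreeing with $g$ at $\bar y\pm\ell$, and set $\gamma_\tau(v)=\tau^{-2}\{l(y)-g(y)\}$. This function is concave, with $\gamma_\tau(0)=1$ and $\gamma_\tau(\pm1)=0$. Therefore

$$1-|v|\le\gamma_\tau(v)\le2\quad(|v|\le1),\qquad \gamma_\tau(v)\le1-|v|\quad(|v|\ge1).\tag{A.3}$$

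In Case A, call $v\in[-2,2]$ *good* if $y\in J$. In Case B, call it good if $y$ belongs to a finite set of points of $(y_1,y_2)$ at which (A.1) holds. We let this set increase to a dense one so slowly that (A.1) remains uniform for increments $O(\tau)$.

The good points become dense in $[-2,2]$ in Case A, and in $[-2,1]$ in Case B. On them $w(y)=\omega(v)+o(1)$. Error terms below are uniform over good $v$ and bounded $s,u$.

Choose good points $v_\pm\to\pm\frac12$. Let $\theta_\tau(y)$ be the affine interpolant of $\xi$ at these two points, and put $b_\tau(v)=\{\xi(y)-\theta_\tau(y)\}/\tau$. Define

$$l_s(y)=l(y)-\tau s\,\theta_\tau(y)-\tfrac12\tau^2s^2\omega(v),\qquad \gamma_{\tau,s}(v)=\tau^{-2}\{l_s(y)-G(p+\tau s,y)\}.$$

Each $\gamma_{\tau,s}$ is concave. By (A.1), at good points,

$$\gamma_{\tau,s}=\gamma_\tau+s\,b_\tau+o(1).\tag{A.4}$$

Let $\lambda_\tau$ be the affine interpolant of $\gamma_\tau$ at $v_\pm$. It is uniformly bounded on $[-2,2]$. A concave function lies above its interpolant between $v_-$ and $v_+$, and below it elsewhere. Apply this to $\gamma_{\tau,s}$ and $\gamma_{\tau,-s}$, whose interpolants are $\lambda_\tau+o(1)$. It gives $|s|\,|b_\tau|\le|\gamma_\tau-\lambda_\tau|+o(1)$. Since $s$ is arbitrary,

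$$|b_\tau|=o(1)\,(1+|\gamma_\tau|)\quad\text{at good points.}\tag{A.5}$$

It follows that, for fixed $s$,

$$\{\gamma_{\tau,s}>0\}\subset\{|v|\le1+o(1)\}.\tag{A.6}$$

Indeed, (A.3)–(A.5) and concavity give this on both sides in Case A, and on the left in Case B. On the right in Case B, maximality of $[y_1,y_2]$ shows that $\tau^2\gamma_{\tau,s}(v)$ has a negative limit for each fixed $v>1$.

*Step 3: the caps.* Define

$$\Lambda_{\tau,s}(u,v)=\big(\theta_\tau(y)+\tau\{u+s\omega(v)\},\ y\big),\qquad a_s(x,y)=(p+\tau s)x+l_s(y),$$

and let $\varphi_{\tau,s}=\tau^{-2}(a_s-F)\circ\Lambda_{\tau,s}$. This function is concave, and $\varphi_{\tau,s}(u,v)\le\gamma_{\tau,s}(v)$ by the definition of $G$.

By duality, $F(x,y)=\sup_{p'}\{G(p',y)+p'x\}$. For $x=\xi(y)+\tau r$ with $r$ bounded, (A.1) and concavity confine this supremum to $p'=p+O(\tau)$. Thus, at good $v$,

$$\tau^{-2}\{F(x,y)-(p+\tau s)x-G(p+\tau s,y)\}=\frac{(r-sw)^2}{2w}+o(1).$$

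Combining this with (A.4) and (A.5), for good $v\in[-1,1]$ we obtain

$$\varphi_{\tau,s}(u,v)=\gamma_\tau(v)-\frac{u^2}{2\omega(v)}+o(1).\tag{A.7}$$

The main term does not depend on $s$. Because the good points become dense and the functions are concave, (A.7) holds locally uniformly on $\mathbb R\times(-1,1)$.

Suppose that $\varphi_{\tau,s}(u,v)>0$. Then $|v|\le1+o(1)$ by (A.6). Since $\varphi_{\tau,s}(0,0)\to1$, the function is also positive at $0.9(u,v)$. By (A.7) and concavity in $u$, this forces $0.9|u|\le\sqrt5+o(1)$, so $|u|\le\frac52$. Concavity along the same ray gives $\varphi_{\tau,s}(u,v)\le1+1/0.9+o(1)<3$. Also, $\varphi_{\tau,s}\ge\frac14$ on $[-\frac12,\frac12]^2$ for small $\tau$.

Hence $(\varphi_{\tau,s})_+\in\mathcal Q_0$ for small $\tau$. By bounded convergence,

$$\|(\varphi_{\tau,s})_+-(\varphi_{\tau,s'})_+\|_1\to0\qquad\text{for fixed }s,s'.$$

The supports of the caps $(a_s-F)_+$ approach $Z$. In Case A this holds because $\ell\to0$ and $\xi(y)\to x_0$ as $y\to y_0$. In Case B it follows from $\theta_\tau=\xi$ and (A.6).

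*Step 4: the chain.* Take $\tau_1$ small and $\tau_{j+1}=\tau_j/(21K)$. Set $\Lambda_j=\Lambda_{\tau_j,0}$, so that $\Lambda_{jk}=\Lambda_{\tau_j,12k}$, and set $\psi_{jk}=(\varphi_{\tau_j,12k})_+$. Then

$$\Lambda_j^{-1}\Lambda_{j+1}(u,v)=\Big(\frac u{21K}+d_j+d_j'v,\ \frac{\ell(\tau_{j+1})}{\ell(\tau_j)}\,v\Big).$$

In Case B, $d_j=d_j'=0$. In Case A, (A.5) at the two interpolation points for $\tau_{j+1}$ shows that $d_j,d_j'\to0$, uniformly in $j$, as $\tau_1\to0$. The coefficient bounds now follow from (A.2).

The sets $\Sigma^kQ$, $1\le k\le K$, are disjoint subsets of $(3,18K+3)\times(-2,2)$. The displayed map sends $[-2,18K+3]\times[-2,2]$ into $[-2,2]^2$. So all parallelograms of later stages lie in $\Lambda_j[-2,2]^2$, which those of stage $j$ avoid. Finally, $|\det\Lambda_j|=\tau_j\ell(\tau_j)$ is as small as we wish. □

Let $W$ be Gaussian white noise indexed by the bounded convex sets of the plane, so that $\operatorname{Cov}(W(U),W(U'))$ is the area of $U\cap U'$. Indicators of convex subsets of a fixed disc have $L_2$ bracketing entropy $O(1/s)$ at radius $s$ [van der Vaart and Wellner (1996), Corollary 2.7.9]. By Dudley's entropy bound, we may therefore take $W$ bounded and uniformly continuous over the convex subsets of each disc, with respect to the area of the symmetric difference.

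For a bounded, compactly supported, quasi-concave $\phi\ge0$, put

$$W(\phi)=\int_0^\infty W(\{\phi>s\})\,ds.\tag{A.8}$$

This variable is $N(0,\|\phi\|^2)$. On any family with a common bound and a common bounded support, $W(\phi)$ is uniformly continuous in the $L_1$ norm.

**Lemma 2:** *With probability one, the following holds simultaneously for all $F$ and $Z$ as in Lemma 1 and all $L,\eta>0$. There is a cap $\phi$ of $F$, supported within distance $\eta$ of $Z$, with $\max\phi<1$ and $W(\phi)>L\int\phi$.*

*Proof:* Let $2q=\Pr\{N(0,1)>8\}$, so that $\Pr\{W(\psi)>2\}\ge2q$ for $\psi\in\mathcal Q_0$. By uniform continuity, there is an $\eta_0>0$ such that, for every $\psi\in\mathcal Q_0$,

$$\Pr\{W(\psi')\ge1\text{ for all }\psi'\in\mathcal Q\text{ with }\|\psi'-\psi\|_1\le3\eta_0\}\ge q.\tag{A.9}$$

The level sets of functions in $\mathcal Q$ have bounded perimeter, so $\mathcal Q$ is totally bounded in $L_1$. Fix an $\eta_0$-net of $\mathcal Q_0$, with $N_0$ elements.

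We next count chains. Fix a large $K$ and an integer $b$ bounding the coefficients of $\Lambda_1$ and $\Lambda_1^{-1}$. Round $\beta$ to a multiple of $K^{-3}$. From a finite set depending on $b$ and $K$, choose $\tilde\Lambda_1$ with $\tilde\Lambda_1^{-1}\Lambda_1$ within $K^{-3}$ of the identity.

Given $\tilde\Lambda_j$ with the same property, the map $\tilde\Lambda_j^{-1}\Lambda_{j+1}$ and its inverse have coefficients $O(K^3)$. Round its six coefficients to multiples of $K^{-7}$, call the result $B$, and put $\tilde\Lambda_{j+1}=\tilde\Lambda_jB$. Then $\tilde\Lambda_{j+1}^{-1}\Lambda_{j+1}$ is again within $K^{-3}$ of the identity, and there are at most $CK^{60}$ possibilities for $B$.

The first $N$ stages thus divide the chains into at most $C_{b,K}(CK^{60})^N$ groups. Fix a nonrandom representative chain $(\Lambda'_{jk})$ in each group. For any chain in that group and $j\le N$, the map $\Lambda_{jk}^{-1}\Lambda'_{jk}$ is within $O(1/K)$ of the identity. For large $K$, composition with such a map sends $\mathcal Q_0$ into $\mathcal Q$ and moves each element by at most $\eta_0$ in $L_1$.

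Suppose that some such chain and some $\psi_{jk}\in\mathcal Q_0$, with $\|\psi_{jk}-\psi_{j1}\|_1\le\eta_0$, satisfy

$$W(\psi_{jk}\circ\Lambda_{jk}^{-1})<\tfrac12|\det\Lambda_j|^{1/2}\qquad\text{for all }j,k.\tag{A.10}$$

For each $j\le N$, the $K$ functions $\psi_{jk}\circ\Lambda_{jk}^{-1}\Lambda'_{jk}$ lie within $3\eta_0$ of a single net element. The processes

$$\psi\mapsto|\det\Lambda'_{jk}|^{-1/2}\,W\big(\psi\circ(\Lambda'_{jk})^{-1}\big),\qquad\psi\in\mathcal Q,$$

are independent copies of $W$, because the representative's parallelograms are disjoint. By (A.10), the event in (A.9) fails for all $NK$ of them.

Summing over groups and net elements, the probability that (A.10) occurs is at most

$$C_{b,K}\{CK^{60}N_0(1-q)^K\}^N .$$

Choose $K$, independently of $b$, so that the expression in braces is less than one. Let $N\to\infty$ and take the union over $b$. Almost surely, (A.10) occurs for no $K$-chain.

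Now apply Lemma 1 with this $K$ and a small $\eta\le\eta_0$. One of its caps satisfies $W(\phi)\ge\frac12\tau_j^2|\det\Lambda_j|^{1/2}$, while $\int\phi\le72\tau_j^2|\det\Lambda_j|$. The ratio is at least $1/(144\sqrt\eta)$, which can be made arbitrarily large. □

We return to the regression model. Put $t=n^{-1/6}$, so that $nt^4=t^{-2}=n^{1/3}$, and define

$$\mathcal E_M=\{f-h:f\in\Psi,\ \|f-h\|\le Mt^2\},\qquad \Delta_n(e)=R_n(h+e)-R_n(h).$$

For small fixed $\eta>0$, let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)^2$ and equal to one on $[\eta,1-\eta]^2$.

Let $e=f-h$ with $f\in\Psi$. Apply the interior estimate for convex functions [Evans and Gariepy (1992), Section 6.3] to the tangent plane of $h$ minus $f$. When $\mathbb B(x,r)\subset\Omega$, it gives

$$|e(x)|+r|\nabla e(x)|\le C\Big(r^{-2}\int_{\mathbb B(x,r)}|e|+r^2\Big).\tag{A.11}$$

The positive part of $\partial_{jj}e$ is a function bounded by $\|\partial_{jj}h\|_\infty$. Taylor's formula with steps $\pm r$ along the $j$th axis therefore gives, for small $r$,

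$$\|\chi\,\partial_je\|\le3r^{-1}\|e\|+2r\|(\partial_{jj}e)_+\|.\tag{A.12}$$

Take $r=t^{2/3}$ in (A.11) and $r=t$ in (A.12). Uniformly on $\mathcal E_M$, for large $n$,

$$\|\chi e\|_\infty=O(t^{4/3}),\qquad\sup_{\operatorname{supp}\chi}(|e|+|\nabla e|)=o(1),\qquad\|\nabla(\chi e)\|\le C_Mt,\tag{A.13}$$

where $C_M$ does not depend on $\eta$.

**Lemma 3:** *(a) We have $R_n(h)-\inf_\Psi R_n=O_P(n^{1/3})$. If $f_n\in\Psi$ and $R_n(f_n)\le R_n(h)+O_P(n^{1/3})$, then $\|f_n-h\|=O_P(t^2)$.*

*(b) For large $n$,*

$$E\sup_{e\in\mathcal E_M}\{\Delta_n(\chi e)-\Delta_n(e)\}_+\le C_M\eta^{1/4}n^{1/3}.$$

*(c) Let $T=T_n$ be a nonrandom, order-preserving linear contraction in both $L_2$ and the supremum norm. For fixed $\rho\in(0,1]$,*

$$E\sup|\Delta_n(T(\chi e))-\Delta_n(\chi e)|\le\{C_M\sqrt\rho+o(1)\}\,n^{1/3},$$

*where the supremum is over $e\in\mathcal E_M$ with $\|T(\chi e)-\chi e\|\le\rho t^2$.*

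*Proof:* We use two published bounds. First, concave functions with values in $[0,\bar d]$ on a rectangle of area $\alpha$ have $L_2$ bracketing entropy at most $C\sqrt\alpha/s$ at radius $s$ [Gao and Wellner (2017)].

Second, consider a class of functions with bracketing entropy at most $a/s$, $L_2(P)$ norms at most $r\le a$, and supremum norms at most $b$. By van der Vaart and Wellner (1996, Lemma 3.4.2), the expected supremum of the absolute centred sums over $n$ observations is at most

$$C\big(\sqrt{nar}+ab/r\big).\tag{A.14}$$

Now $\Delta_n(e)$ is the sum of the terms $e(X_i)^2-2\epsilon_ie(X_i)$, and its mean is $n\int e^2\pi$. These terms are Lipschitz in $e(X_i)$, so they and their differences inherit the entropy bound.

For (a), consider the shell $2^{j-1}t^2<\|e\|\le2^jt^2$, $j\ge1$. The mean is at least $c4^jn^{1/3}$, while (A.14) is at most $C2^{j/2}n^{1/3}$. On $\mathcal E_1$, (A.14) is $O(n^{1/3})$. Markov's inequality and summation over $j$ give both claims.

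For (b), the mean of the difference is non-positive. Its terms vanish outside four boundary strips of area $\eta$. Apply (A.14) with $a=C\sqrt\eta$, $r=CMt^2$ and $b=C$.

For (c), the means differ by at most $C_M\rho n^{1/3}$. The map $e\mapsto T(\chi e)$ carries brackets to brackets of no greater size. Apply (A.14) with $a=C$ and $r=C\rho t^2$, noting that $b=o(1)$ by (A.13). □

Say that $f\in\Psi$ is *$\delta$-curved* if $\{|D^2f|>\delta\}$ has area greater than $\delta$.

**Lemma 4:** *Given $M\ge1$ and $\delta\in(0,1)$, there is a $c>0$ such that, for large $n$, the following holds with probability at least $1-\delta$. For every $\delta$-curved $f$ with $f-h\in\mathcal E_M$, there is a $g\in\Psi$ with*

$$\|g-f\|_\infty\le t^2,\qquad R_n(g)\le R_n(f)-cn^{1/3}.$$

*Proof:* *Step 1: a compact class.* Choose $\lambda_1,\lambda_2>0$ with $2\lambda_1I\preceq-D^2h\preceq2\lambda_2I$. Let $H$ be a large constant and $R=C_1\sqrt H$. Let $\mathcal F$ consist of the restrictions to $\overline{\mathbb B}(0,R)$ of convex functions on $\mathbb B(0,2R)$ satisfying

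$$\lambda_1|y|^2-H\le F(y)\le\lambda_2|y|^2+H,\qquad \Phi(F):=\int_{[0,1]^2}\min(\operatorname{tr}D^2F,1)\ge\delta^2/2 .$$

If $\mu_F$ is the distributional Laplacian of $F$, then $\operatorname{tr}D^2F$ is the density of its absolutely continuous part. Therefore

$$\Phi(F)=\inf_\zeta\Big\{\int\zeta\,d\mu_F+\int_{[0,1]^2}(1-\zeta)\Big\},$$

where $\zeta$ ranges over smooth functions with values in $[0,1]$ and compact support in $\mathbb B(0,R)$. So $\Phi$ is upper semicontinuous under uniform convergence, and $\mathcal F$ is compact.

On $[0,1]^2$, the tangent planes of $F\in\mathcal F$ have values $O(H)$ and slopes $O(\sqrt H)$. We fix $C_1$, depending only on $\lambda_1$ and $\lambda_2$, so that these planes lie strictly below $F$ on $|y|=R/2$. Their contact sets are then inside $\mathbb B(0,R/2)$.

Call a cap $(a-F)_+$ *admissible* if it is everywhere less than one and $a<F$ on $|y|=R$. For a function $V$ of convex sets, extended to caps as in (A.8), put

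$$\Gamma(V)=\inf_{F\in\mathcal F}\ \sup_{\phi\text{ admissible for }F}V(\phi).$$

This functional is Lipschitz in the supremum norm of $V$.

Suppose that $V=\alpha W-\alpha'\cdot\text{area}$ with $\alpha>0$. Each $F\in\mathcal F$ extends to a superlinear convex function on the plane: take a convex Lipschitz extension and add the squared distance to the disc. By Lemma 2, almost surely every $F\in\mathcal F$ has an admissible cap with $V(\phi)>0$. The same affine function is admissible for nearby $F$, and the value $V(\phi)$ varies continuously. By compactness,

$$\Gamma(V)>0\quad\text{almost surely.}\tag{A.15}$$

*Step 2: the local noise.* Let $z$ range over the points of $t\mathbb Z^2$ with $\mathbb B(z,3Rt)\subset\Omega$. For convex $U\subset\mathbb B(0,R)$, define

$$V_{n,z}(U)=\sum_{i=1}^n\{-2t^2\epsilon_i-(2H+1)t^4\}\,1\{X_i\in z+tU\}.$$

If $z_n\to z$, then $V_{n,z_n}$ converges weakly, in the supremum norm, to

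$$2\sigma(z)\sqrt{\pi(z)}\,W-(2H+1)\pi(z)\cdot\text{area}.$$

This is the bracketing central limit theorem for classes that change with $n$ [van der Vaart (1998), Theorem 19.28]. To check its conditions, note that means and covariances converge uniformly because $nt^6=1$. The summands multiplied by $\sqrt n$ have envelope $Ct^{-1}1\{X\in\mathbb B(z_n,Rt)\}$, which has bounded second moment and is $o(\sqrt n)$. Their bracketing entropy is $O(1/s)$, uniformly in $n$.

By (A.15) and a subsequence argument, there is a $c_1>0$ such that $\Pr\{\Gamma(V_{n,z})\le c_1\}\le\delta^3/8$ for all $z$ and all large $n$. By Markov's inequality, with probability at least $1-\delta$, at most $\delta^2t^{-2}/8$ grid points have $\Gamma(V_{n,z})\le c_1$. We work on this event, which does not depend on $f$.

*Step 3: cutting the caps.* Let $f$ be as in the statement, put $e=f-h$, and define

$$F_z(y)=t^{-2}\{h(z)+t\nabla h(z)\cdot y-f(z+ty)\}.$$

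Since $f$ is $\delta$-curved, $\sum_z\Phi(F_z)\ge(\delta^2-o(1))t^{-2}$. Hence $\Phi(F_z)\ge\delta^2/2$ for at least $(\delta^2/2-o(1))t^{-2}$ grid points.

If $|e|>Ht^2$ somewhere in $\mathbb B(z,2Rt)$, then (A.11) with $r=t$ gives $\int_{\mathbb B(z,3Rt)}e^2\ge cH^2t^6$ for large $H$. These discs overlap at most $CR^2$ times, so this happens for at most $CM^2H^{-1}t^{-2}$ grid points. We fix $H$ so that this number is at most $\delta^2t^{-2}/8$.

At least $\delta^2t^{-2}/5$ grid points remain at which $F_z\in\mathcal F$, $\Gamma(V_{n,z})>c_1$, and $|e|\le Ht^2$ on $\mathbb B(z,2Rt)$. Select a fixed fraction of them with disjoint discs $\mathbb B(z,Rt)$. For each, choose an admissible cap $\phi_z$ of $F_z$ with $V_{n,z}(\phi_z)>c_1$, and set

$$g(x)=f(x)-t^2\sum_z\phi_z\big((x-z)/t\big).$$

This is the minimum of $f$ and finitely many affine functions. It is non-negative for large $n$ because $h>0$. Thus $g\in\Psi$.

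Writing $\phi_i=\phi_z((X_i-z)/t)$, the cut at $z$ lowers $R_n$ by

$$\sum_i\{-2t^2\epsilon_i+2t^2e(X_i)-t^4\phi_i\}\,\phi_i\ \ge\ V_{n,z}(\phi_z)>c_1 .$$

There are at least $ct^{-2}=cn^{1/3}$ disjoint cuts. □

**Proof of Theorem 1:** By Lemma 3(a), $\|\tilde h_n-h\|=O_P(t^2)$. If the conclusion fails, then for some $\delta>0$ the estimator is $\delta$-curved with probability at least $3\delta$ along a subsequence. Choose $M$ so that $\tilde h_n-h\in\mathcal E_M$ with probability at least $1-\delta$. By Lemma 4,

$$R_n(\tilde h_n)\ge\inf_\Psi R_n+cn^{1/3}$$

with probability at least $\delta$ along that subsequence. This contradicts the hypothesis. The last assertion of the theorem is part of Lemma 3(a). □

From now on write $m=m_n$ and $A=A_n$. By simultaneous polynomial approximation [Bagby, Bos and Levenberg (2002)], there are polynomials $h_m$ of degree at most $m$ with

$$\|h_m-h\|_{C^j(\Omega)}\le Cm^{j-3},\qquad j=0,1,2,3.$$

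Assumption 1 gives $h_m\in\mathcal S(m,A)$ for large $n$. If $m\ge c/t$, then $R_n(h_m)=R_n(h)+O_P(1)$, and Lemma 3(a) yields

$$\|\hat h_n-h\|=O_P(t^2).\tag{A.16}$$

**Lemma 5:** *Let $b$ be a fixed multiple of $t$, and let $m\ge20/b$. Let $v$ be a possibly random function on $\mathbb R^2$ with $\|v\|_\infty\le Ct^{4/3}$ and Fourier transform supported in $\overline{\mathbb B}(0,1/b)$. For large $n$, there is a polynomial $\tilde v$ of degree at most $m$ with $\|\tilde v-v\|_{C^3(\Omega)}\le1/n$. Uniformly in $v$,*

$$R_n(h_m+\tilde v)=R_n(h+v)+o_P(n^{1/3}).$$

*Proof:* By Bernstein's inequality, the derivatives of $v$ of order $k$ are at most $b^{-k}\|v\|_\infty$. Let $\tilde v$ be its Taylor polynomial of degree $m$ at the origin. The error in $C^3(\Omega)$ is at most

$$Cb^{-3}\sum_{k\ge m-2}\frac{(2/b)^k}{k!}\le Cb^{-3}2^{-m}\le\frac1n .$$

Replacing $v$ by $\tilde v$ therefore changes $R_n$ by $O(1)$. Since $h_m-h=O(t^3)$ is nonrandom, replacing $h$ by $h_m$ changes it by $O_P(1)+O(nt^3t^{4/3})=o_P(n^{1/3})$. □

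Fix a non-negative Schwartz function $\kappa$ with integral one and Fourier transform supported in the unit disc. Write $\kappa_b(x)=b^{-2}\kappa(x/b)$.

**Proof of Theorem 2:** *(a)* Passing to subsequences, we may assume either that $mt\to0$, or that $m\ge c/t$ and $At\to0$.

Consider the first case. With bounded responses, least squares over a uniformly bounded convex subset of a $D$-dimensional space has excess risk $O_P(D/n)$ [Koltchinskii (2011), Section 5.1]. Hence $\|\hat h_n-h_m\|=O_P(m^{-3}+m/\sqrt n)$. Bernstein's $L_2$ inequality for polynomials gives

$$\|D^2(\hat h_n-h_m)\|_{L_2(\Omega')}\le Cm^2\|\hat h_n-h_m\|=O_P\big(m^{-1}+(mt)^3\big)=o_P(1).$$

In the second case put $e=\hat h_n-h$. Interpolation and (A.16) give

$$\|D^2e\|\le C\big(\|e\|^{1/3}\|D^3e\|^{2/3}+\|e\|\big)=O_P\big((At)^{2/3}\big)=o_P(1).$$

*(b)* Pass to a subsequence on which $\min(m,A)\ge c/t$. We first show that the sieve improves on the truth.

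Fix $L$ so that $b=Lt$ satisfies $m\ge20/b$. For $z\in b\mathbb Z^2\cap[\frac14,\frac34]^2$, put

$$U_z=\sum_i\epsilon_i\,\kappa\big((X_i-z)/b\big),\qquad v(x)=\alpha t^2\sum_z\operatorname{sign}(U_z)\,\kappa\big((x-z)/b\big).$$

The derivatives of $v$ of order $k\le3$ are at most $C\alpha t^{2-k}$. So for small fixed $\alpha>0$ and large $n$, the polynomial $h_m+\tilde v$ of Lemma 5 belongs to $\mathcal S(m,A)$. Moreover,

$$\Delta_n(v)\le C\alpha^2n^{1/3}-2\alpha S,\qquad S=t^2\sum_z|U_z|.$$

Here $EU_z^2\asymp t^{-4}$ and $EU_z^4=O(t^{-8})$. Thus $ES\ge cn^{1/3}$ and $ES^2\le Cn^{2/3}$. The Paley–Zygmund inequality, with $\alpha$ small, gives a $c_2>0$ such that, for large $n$,

$$\Pr\{R_n(\hat h_n)\le R_n(h)-c_2n^{1/3}\}\ge c_2.\tag{A.17}$$

Now suppose that $e=\hat h_n-h$ satisfies $D^2e\to0$ in measure. The functions $(\partial_{jj}e)_+$ are uniformly bounded, so their $L_2$ norms are $o_P(1)$. Use (A.16), and (A.12) with $r$ an arbitrarily large multiple of $t$. This gives $\|\nabla(\chi e)\|=o_P(t)$.

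Let $T$ average over the cells of a grid of $k^2$ equal squares, where $k=\lceil\eta/t\rceil$. Poincaré's inequality gives $\|T(\chi e)-\chi e\|=o_P(t^2)$. By Lemma 3(c),

$$\Delta_n(\chi e)=\Delta_n(T(\chi e))+o_P(n^{1/3}).$$

The minimum of $\Delta_n$ over functions constant on the cells is non-positive and has expectation at least $-\bar d^{\,2}k^2$. Combining this with Lemma 3(b) and (A.16), and letting $\eta\to0$, we obtain $\Delta_n(e)\ge-o_P(n^{1/3})$. This contradicts (A.17).

*(c)* Suppose that the conclusion fails. By (A.16) and Lemma 4, there are $M,c,\delta>0$ such that the following holds with probability at least $\delta$ along a subsequence. Some $g\in\Psi$ satisfies

$$e:=g-h\in\mathcal E_M,\qquad\|g-\hat h_n\|_\infty\le t^2,\qquad R_n(g)\le R_n(\hat h_n)-cn^{1/3}.\tag{A.18}$$

We replace $g$ by an element of the sieve. Put $b=\eta t$ and $v=(1-\eta)\,\kappa_b*(\chi e)$. By (A.13),

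$$\|v-\chi e\|\le\eta\|e\|+Cb\|\nabla(\chi e)\|\le C_M\eta t^2 .$$

By Lemma 3(b) and (c), we can fix $\eta$ so small that, for large $n$ and with probability at least $1-\delta/2$,

$$R_n(h+v)\le R_n(h+e)+\tfrac c2n^{1/3}\qquad\text{for all }e\in\mathcal E_M.\tag{A.19}$$

Lemma 5 applies because $mt\to\infty$. It remains to check that $h_m+\tilde v\in\mathcal S(m,A)$.

By (A.13), $\|v\|_{C^1}\to0$, which gives the range and monotonicity restrictions. Concavity of $g$ and (A.13) give $D^2(\chi e)\preceq-\chi D^2h+o(1)I$ as measures. After convolution,

$$D^2(h_m+\tilde v)\preceq\eta D^2h+o(1)I\prec0\quad\text{on }\Omega.$$

If $A<\infty$, split $e=(\hat h_n-h)+(g-\hat h_n)$. The second part contributes $O(t^2b^{-3})=O(1/t)=o(A)$ to each third derivative of $v$. For the first part, interpolation between $\|\hat h_n\|_\infty\le\bar d$ and the third-derivative bound gives $\|\hat h_n\|_{C^2}=O(A^{2/3})$. So each third derivative of $\chi(\hat h_n-h)$ is at most $A+o(A)$ in absolute value. Those of $h_m+\tilde v$ are therefore at most $(1-\eta)A+o(A)\le A$.

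By (A.18), (A.19) and Lemma 5, the sieve contains, with positive probability, a strictly better fit than $\hat h_n$. This is impossible. □

**Proof of Theorem 3:** Let $\|f\|_n^2=n^{-1}\sum_i\{f(X_i)^2+|\nabla f(X_i)|^2\}$. The fit is the projection of the data onto a convex set that contains $h_m$ and lies in a linear space of dimension $(m+1)^2$. Project first onto that space. Since projections are non-expansive,

$$\|\check h_n-h_m\|_n\le\|h-h_m\|_n+O_P(m/\sqrt n)=O_P(m^{-2}+m/\sqrt n).$$

Polynomials $f$ of degree at most $m$ in each variable satisfy $\|f\|_\infty^2\le Cm^4\|f\|^2$. Since $m^4\log n/n\to0$, their empirical and population $L_2$ norms are within a factor of two of each other, uniformly, with probability tending to one [Cohen, Davenport and Leviatan (2013), Theorem 1]. Apply this to the first derivatives of $\check h_n-h_m$, and then use Bernstein's inequality. For compact $\Omega'\subset(0,1)^2$,

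$$\|D^2(\check h_n-h_m)\|_{L_2(\Omega')}=O_P(m^{-1}+m^2/\sqrt n)=o_P(1).\qquad\square$$
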